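# Inertial dynamics with Tikhonov regularization and Hessian-driven damping without convexity: almost sure selection for tame objectives and generic anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^n$, we consider the inertial gradient system with viscous damping $\delta t^{-q}$, Hessian-driven damping of intensity $\beta\ge0$, and Tikhonov term $t^{-r}(x-u)$. We assume $0\le q<1$ and $q<r<q+1$, with $\beta\delta<1$ if $q=0$. The objective $f$ is not convex. It is real analytic or, more generally, $C^2$ and locally definable in a polynomially bounded o-minimal structure that contains the coefficients. Its critical set may be singular and degenerate. For almost every anchor $u$, we classify the bounded trajectories. Each one follows a curve of critical points of the regularized objectives and converges to its endpoint, with $\|\nabla f(x(t))\|=O(t^{-r})$. Each ball contains finitely many such curves. Trajectories that follow the same curve merge at a stretched exponential rate. The initial data attracted by a curve of Morse index $k$ have codimension at least $k$, so almost every bounded trajectory follows a curve of local minimizers. For overparametrized symmetric matrix factorization, this gives almost sure convergence to a global minimizer nearest to the anchor.

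**Keywords.** Damped inertial dynamics; Hessian-driven damping; Tikhonov approximation; nonconvex hierarchical minimization; o-minimal structures; Lipschitz selection.

**MSC.** 37N40, 34D05, 90C26, 03C64.

## 1 Introduction

We work in Euclidean space $\mathbb R^n$, where $B_R$ is the open ball of radius $R$ about the origin. Given a function $f:\mathbb R^n\to\mathbb R$, not assumed convex, we study

$$
\text{(TRISH)}\qquad \ddot x+\frac{\delta}{t^{q}}\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)+\varepsilon(t)(x-u)=0,\qquad \varepsilon(t)=\frac1{t^r}.
$$

A *trajectory* is a solution on $[t_0,+\infty[$, where $t_0>0$. The point $u$ is the *anchor*. For $q=r/2$ and $u=0$, this is the system of Attouch, Balhag, Chbani and Riahi [2]. Changing the anchor amounts to translating $f$.

For almost every anchor, we obtain three properties:

- every bounded trajectory follows a curve of critical points of the regularized problems;
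- once this curve is chosen, the initial data are forgotten faster than any power of $t$;
- outside a negligible set of initial data, the curve consists of local minimizers.

Our standing hypothesis is

$$
(\mathcal A)\quad\begin{cases}
\delta>0,\ \ \beta\ge0,\ \ 0\le q<1,\ \ q<r<q+1,\ \text{ and }\beta\delta<1\text{ if }q=0;\\
f\text{ is of class }C^2;\\
t\mapsto t^q,\ t\mapsto t^r\text{ and the restrictions of }f\text{ to balls are definable}\\
\qquad\text{in one polynomially bounded o-minimal structure on the real field.}
\end{cases}
$$

By [24], the last condition holds for all real $q,r$ when $f$ is real analytic or semialgebraic.

### 1.1 The role of the viscosity curves

Set
$$\varphi_t(x)=f(x)+\frac{\varepsilon(t)}2\|x-u\|^2 .$$
When $f$ is convex and attains its minimum, the minimizer of $\varphi_t$ tends to the projection of $u$ onto $\operatorname{argmin}f$. Attouch and Czarnecki [4] showed that the heavy ball selects this projection if $\varepsilon$ vanishes slowly. Vanishing damping was treated in [3, 5, 20], and Hessian-driven damping in [2, 7]. For $\beta=0$, Li, He and Xiao [22] recently reached the line $r=q+1$, including $(q,r)=(1,2)$ when $\delta>3$. All these results use convexity.

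Without convexity there are several curves to follow, and some consist of saddle points.

**Definition 1.** A *viscosity curve* is a bounded continuous map $\varepsilon\mapsto x_\varepsilon$, defined for small $\varepsilon>0$, such that $\nabla f(x_\varepsilon)+\varepsilon(x_\varepsilon-u)=0$. Curves that agree near $0$ are identified.

A path $x(\cdot)$ *follows* this curve if, for every $\varrho>0$ and all large $t$, the points $x(t)$ and $x_{\varepsilon(t)}$ lie in the same connected component of $\{\|\nabla\varphi_t\|\le\varrho\,\varepsilon(t)\}$. The *basin* of the curve is the set of data $(x(t_0),\dot x(t_0))\in\mathbb R^{2n}$ of the trajectories that follow it.

### 1.2 The role of tameness

For nonconvex analytic or definable objectives, convergence is usually derived from the Kurdyka–Łojasiewicz inequality [17]. This was done for the heavy ball in [6, 16] and with Hessian-driven damping in [1, 23]. The method tolerates perturbations that decay fast enough [9], whereas a term that selects the limit has to decay slowly. Gradient flow with a small constant Tikhonov parameter is studied in [8], near a nondegenerate manifold of minimizers.

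The usual saddle avoidance theorems [21, 23] rely on a negative eigenvalue of $\nabla^2f$. Here the points to be avoided may be global minimizers of $f$, and their instability may be of order $\varepsilon(t)$. Moreover, when $f$ is degenerate, linearization is only justified in a very thin neighborhood of a viscosity curve. The main task is to prove that trajectories enter such a neighborhood and stay there.

Several ideas used below have precedents. Generic squared distances are Morse functions [25], and generic perturbations remove degeneracy in semialgebraic optimization [14]. Differentiating a definable choice of worst points is the technique of [11, 17]. Comparing a rescaled energy with finitely many exceptional levels appears in [18]. Lipschitz vector fields adapted to a definable function come from the theory of Lipschitz stratifications [26, 27], which was applied to subgradient sequences in [19]. We construct such fields from the finiteness principle of Fefferman and Shvartsman [15].

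### 1.3 A model result

With the tuning of [2], Theorem 3 and Proposition 3 give the following statement.

**Theorem 1.** *Let $f$ be real analytic and coercive. Take $0<r<2$, $q=r/2$, $\delta>0$, $\beta\ge0$, and $t_0$ large enough in terms of $r,\delta,\beta$. For almost every $u\in\mathbb R^n$:*

- *Every solution of* (TRISH) *is global, follows a viscosity curve, and converges to its endpoint $x_\infty$, with*
$$|f(x(t))-f(x_\infty)|=o(t^{-r}),\qquad \|\nabla f(x(t))\|=O(t^{-r}),\qquad \|x(t)-x_{\varepsilon(t)}\|=O\big(t^{-\frac{2-r}2}\big).$$
- *Two trajectories that follow the same curve are at distance $O\big(\exp(-c\,t^{\frac{2-r}2})\big)$ for some $c>0$.*
- *For almost all initial data, $x_{\varepsilon(t)}$ is a nondegenerate local minimizer of $\varphi_t$ for all large $t$.*

The exponent $t^{(2-r)/2}$ has the order of $\int^t\sqrt{\varepsilon}$. Thus the rate of the strongly convex heavy ball, which motivated the tuning in [2], survives up to a constant in the exponent. Unlike [2], we need finite dimension, tameness and a generic anchor.

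### 1.4 Contents

Section 2 contains the Lyapunov analysis and the main theorem. Section 3 identifies the limit in two particular cases. Section 4 gives examples that delimit the result. Section 5 deals with existence and boundedness, and Section 6 with open questions.

## 2 Convergence results via Lyapunov analysis

The letters $c,C$ denote positive constants that may change from line to line. Asymptotic inequalities are understood for large times.

### 2.1 General idea of the proof

Put $\gamma=\delta t^{-q}-\beta\varepsilon$, $\omega=1-\beta\gamma$ and $\mathsf v=\dot x+\beta\nabla\varphi_t(x)$. As in [1, 2], the Hessian can be eliminated, and (TRISH) is equivalent to

$$\dot x=\mathsf v-\beta\nabla\varphi_t(x),\qquad \dot{\mathsf v}=-\gamma\mathsf v-\omega\nabla\varphi_t(x)+\beta\dot\varepsilon\,(x-u).\tag{1}$$

By $(\mathcal A)$, $\omega$ has a positive limit. We use the clock $s=t^{1-q}$ and denote $d/ds$ by a prime. With $h=dt/ds$, $v=h\mathsf v$ and $F(s,\cdot)=h^2\omega\,\varphi_t$, system (1) becomes

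$$x'=v-b\nabla F(s,x),\qquad v'=-av-\nabla F(s,x)+e\,(x-u),\tag{2}$$

where $a=h\gamma-h'/h$, $b=\beta/(h\omega)$ and $e=\beta h^2\dot\varepsilon$. Set

$$\kappa=h^2\omega\varepsilon,\qquad m=\frac{2q}{1-q},\qquad \theta=\min\Big\{1,\frac{1+q-r}{1-q}\Big\}\in\,]0,1].$$

Then $F=h^2\omega f+\frac\kappa2\|\cdot-u\|^2$, and

$$a\to\frac{\delta}{1-q},\quad 0\le b\le C,\quad |e|\le \frac Cs,\quad \kappa\ge cs^{\theta-1},\quad \|\nabla^2F\|\le Cs^m\ \text{on bounded sets}.\tag{3}$$

We approximate $x$ to every polynomial order by definable curves. Suppose $x-z=O(s^{-\nu})$ with $z$ definable. The magnified error $y=s^\nu(x-z)$ solves a system of the same type as (2). We first show that its energy stays close to a definable level. Differentiating this level with respect to the anchor then locates $y$ up to $O(s^{-\theta/4})$. The gain does not depend on $\nu$, so the argument can be repeated. After finitely many steps linearization is justified, and an indefinite quadratic Lyapunov function completes the proof.

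### 2.2 Preparatory results

#### 2.2.1 Tame functions and generic anchors

We work in the structure generated over the real ordered field by the constants $\beta,\delta,q,r$, the functions $t^q,t^r$, and the restrictions $f|_{B_R}$, $R\in\mathbb N$. It is o-minimal and polynomially bounded. An object is *0-definable* if it is defined by a first-order formula without further real parameters. It is *$u$-definable* if the only further parameters are the coordinates of $u$. Every $u$-definable function has the form $\phi(u,\cdot)$ with $\phi$ 0-definable.

We use the following standard facts [12, 13].

**(F1)** Definable sets admit $C^1$ cell decompositions. The members of a definable family have a bounded number of connected components. A definable family of nonempty sets has a definable selection. Decompositions and selections require no new parameters.

**(F2)** Near $+\infty$, a definable function $\phi$ of one variable is monotone, of class $C^2$ and polynomially bounded, and $|\phi'(s)|\le C|\phi(s)|/s$. In particular $\phi(s)=\phi(T)+O(|\phi(T)|/T)$ on $[T,T+1]$.

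**(F3)** A continuous definable map on a compact set is Hölder continuous.

**Definition 2.** The anchor $u$ is *generic* if it lies in no 0-definable subset of $\mathbb R^n$ with empty interior.

There are countably many such sets, each of dimension less than $n$. Hence almost every $u$ is generic. **In the rest of Section 2, $u$ is generic.** A 0-definable set $X$ containing $u$ is then a neighborhood of $u$, because $u\notin X\setminus\operatorname{int}X$.

**Lemma 1.** *Let $\phi(\pi,\sigma)$ be a definable real function on a subset of $\mathbb R^l\times\mathbb R$. There is $C$ such that, for all $\pi$ and all $\Lambda>0$, the set of $\sigma$ where $\partial_\sigma\phi$ exists and $|\partial_\sigma\phi|>\Lambda|\phi|$ has measure at most $C/\Lambda$.*

*Proof.* Up to finitely many points, this set equals the open set $X_{\pi,\Lambda}$ of points near which $\phi(\pi,\cdot)$ is $C^1$, does not vanish, and satisfies the inequality. The number of components of $X_{\pi,\Lambda}$ is bounded. If the lemma fails, then for each $L>0$ some $X_{\pi,\Lambda}$ contains an interval $[\sigma,\sigma+L/\Lambda]$. Choose $(\pi,\Lambda,\sigma)$ definably in $L$. The ratio of the larger to the smaller endpoint value of $|\phi|$ is then a definable function of $L$ that exceeds $e^L$. This contradicts polynomial boundedness. ∎

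**Lemma 2.** *(i) Let $\mathcal B$ be a 0-definable set of triples $(w,s,\Lambda)\in\mathbb R^n\times\mathbb R\times\,]0,+\infty[$, and fix $i\le n$. Suppose that every section of $\mathcal B$ in the variable $w_i$ has measure at most $C/\Lambda$. Then there is $\Lambda$ such that $(u,s,\Lambda)\notin\mathcal B$ for all large $s$.*

*(ii) Let $\phi:\mathbb R^n\times\mathbb R\to\mathbb R$ be 0-definable. For all large $s$, $\phi$ is $C^1$ near $(u,s)$, and $\|\nabla_w\phi(u,s)\|\le C|\phi(u,s)|$.*

*Proof.* (i) Let $X$ be the set of $w$ such that, for every $\Lambda$, we have $(w,s,\Lambda)\in\mathcal B$ for all large $s$. It is 0-definable. By Fatou's lemma, its sections in $w_i$ have measure at most $C/\Lambda$ for every $\Lambda$. So $X$ has empty interior and $u\notin X$. O-minimality in the variable $s$ gives the claim.

(ii) The set of points near which $\phi$ is not $C^1$ has dimension at most $n$. The points $w$ above which it has an infinite fiber form a 0-definable set of dimension less than $n$, which does not contain $u$. The bound follows from (i) and Lemma 1. ∎

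#### 2.2.2 Lipschitz vector fields

We write $\|W\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant of $W$.

**Theorem 2** (Fefferman–Shvartsman [15, Theorem 1.1]). *Let $K$ be a metric space, and let $\Gamma(\xi)\subset\mathbb R^d$ be nonempty, compact and convex for each $\xi\in K$. Suppose that the restriction of $\Gamma$ to every subset of at most $2^d$ points has a $\Lambda$-Lipschitz selection. Then $\Gamma$ has a $C_d\Lambda$-Lipschitz selection, where $C_d$ depends only on $d$.*

**Lemma 3.** *Let $K\subset\mathbb R^d$ be compact and 0-definable. Let $\Phi(\pi,\sigma,\xi)$ be a definable $C^1$ function on an open subset of $\mathbb R^l\times\mathbb R\times\mathbb R^d$. Let $\Pi$ be the set of $(\pi,\sigma)$ for which $\Phi(\pi,\sigma,\cdot)$ is defined on all of $K$. There are a constant $C$ and a set $\mathcal B\subset\Pi\times\,]0,+\infty[$, definable with the same parameters as $\Phi$, with the following properties.*

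*(i) The section $\{\sigma:(\pi,\sigma,\Lambda)\in\mathcal B\}$ has measure at most $C/\Lambda$, and it shrinks as $\Lambda$ increases.*

*(ii) If $(\pi,\sigma)\in\Pi$ and $(\pi,\sigma,\Lambda)\notin\mathcal B$, there is $W:K\to\mathbb R^d$ such that*
$$\|W\|_{\rm Lip}\le C\Lambda,\qquad |\partial_\sigma\Phi+\langle W,\nabla_\xi\Phi\rangle|\le\Lambda|\Phi|\quad\text{on }K.$$

*Proof.* Given $(\pi,\sigma,\Lambda)$, consider the compact convex sets
$$\Gamma(\xi)=\big\{W\in\mathbb R^d:\ \|W\|\le\Lambda\|\xi\|,\ \ |\partial_\sigma\Phi+\langle W,\nabla_\xi\Phi\rangle|\le\Lambda|\Phi|\ \text{ at }(\pi,\sigma,\xi)\big\}.$$
Call $(\xi_1,\dots,\xi_{2^d})\in K^{2^d}$ an *obstruction* if there are no $W_i\in\Gamma(\xi_i)$ with $\|W_i-W_j\|\le\Lambda\|\xi_i-\xi_j\|$ for all $i,j$. Let $\mathcal B$ be the set of triples that admit an obstruction. It is definable, and its sections shrink as $\Lambda$ increases. Theorem 2 gives (ii).

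On $\mathcal B$, choose an obstruction $(\xi_i(\pi,\sigma,\Lambda))_i$ definably. Consider the finite list of definable functions consisting of the coordinates of the $\xi_i$, the coordinates of the $\xi_i-\xi_j$, and the values $\Phi(\pi,\sigma,\xi_i)$.

Fix $(\pi,\Lambda)$. At all but finitely many points $\sigma$ of the section, the $\xi_i$ are differentiable in $\sigma$. Suppose that, at such a point, every function $\phi$ of the list satisfied $|\partial_\sigma\phi|\le\Lambda|\phi|$. By the chain rule, the vectors $W_i=\partial_\sigma\xi_i$ would then show that $(\xi_i)$ is not an obstruction. So one of these inequalities fails. Lemma 1, with parameters $(\pi,\Lambda)$, gives (i). ∎

From now on $\bar B$ is a closed ball of integer radius about the origin. For a function $G(s,y)$, $\nabla G$ is the gradient in $y$. For $W=(W^0,W^1)\in\mathbb R\times\mathbb R^n$, we put $dG[W]=W^0\partial_sG+\langle W^1,\nabla G\rangle$.

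**Lemma 4.** *Let $G$ be definable and $C^1$ near $[s_0,+\infty[\,\times\bar B$. For large $s$ there is a field $Z(s,y)\in\mathbb R^n$ such that $\|Z\|_{\rm Lip}\le C/T$ on $[T,T+1]\times\bar B$, and*
$$|\partial_sG+\langle Z,\nabla G\rangle|\le\frac Cs|G|.\tag{4}$$

*Proof.* Apply Lemma 3 to $\Phi(\sigma,\tau,y)=G(\sigma+\tau,y)$ on $K=[0,2]\times\bar B$. Let $C_1$ be the constant in (i).

We claim that $(\sigma,4C_1/\sigma)\notin\mathcal B$ for large $\sigma$. Otherwise, by o-minimality, this pair lies in $\mathcal B$ for all large $\sigma$. The section at $\Lambda=2C_1/T$ then contains $[T,2T]$, although its measure is at most $T/2$.

Hence, for each large integer $j$, there is $W$ on $[j,j+2]\times\bar B$ with $\|W\|_{\rm Lip}\le C/j$ and $|\partial_sG+dG[W]|\le C|G|/j$. The field $Z_j=W^1/(1+W^0)$ satisfies (4) there. Since (4) is a convex constraint on $Z$, we can glue the $Z_j$ with a piecewise affine partition of unity in $s$. ∎

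#### 2.2.3 Viscosity curves and approximate solutions

The next lemma replaces the $\varepsilon$-strong convexity of the regularized function.

**Lemma 5.** *Let $R\in\mathbb N$. There are an open ball $U$ about $u$, a number $\varepsilon_0>0$, and finitely many definable $C^1$ maps $\zeta_j:\,]0,\varepsilon_0[\,\times U\to B_R$ with disjoint graphs, whose values at $(\varepsilon,w)$ are exactly the solutions $x\in B_R$ of $\nabla f(x)+\varepsilon(x-w)=0$. They satisfy*
$$\|D_w\zeta_j\|\le C,\qquad \big\|(\nabla^2f(\zeta_j)+\varepsilon I)^{-1}\big\|\le C/\varepsilon.\tag{5}$$

*Proof.* The set $\Sigma=\{(w,\varepsilon,x):\varepsilon>0,\ x\in B_R,\ w=x+\nabla f(x)/\varepsilon\}$ is 0-definable of dimension $n+1$. Take a 0-definable $C^1$ cell decomposition compatible with $\Sigma$ and with $\{\varepsilon=0\}$.

The point $u$ lies in an open cell of $\mathbb R^n$. Above that cell there is an open cell $\{0<\varepsilon<\varepsilon_1(w)\}$. For dimension reasons, the cells of $\Sigma$ above the latter are graphs of $C^1$ maps $\zeta_j$.

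Lemma 2(ii), with $s=1/\varepsilon$, gives rational numbers $C,\varepsilon_0$ such that $\|D_w\zeta_j(\varepsilon,u)\|\le C$ for all $\varepsilon<\varepsilon_0$. This is a 0-definable condition on $u$, so it holds on a ball $U$. Finally, differentiating the equation gives $(\nabla^2f(\zeta_j)+\varepsilon I)D_w\zeta_j=\varepsilon I$. ∎

By connectedness, the viscosity curves in $B_R$ are exactly the $\zeta_j(\cdot,u)$. Each has a limit as $\varepsilon\to0$, its *endpoint*, which is a critical point of $f$. The number of negative eigenvalues of $\nabla^2f(\zeta_j)+\varepsilon I$ is constant. We call it the *index* of the curve.

For small $\varrho$, the trace on $B_R$ of $\{\|\nabla\varphi_t\|\le\varrho\varepsilon(t)\}$ is the disjoint union of the compact connected sets $\zeta_j(\varepsilon(t),\{\|w-u\|\le\varrho\})$. Each of these is therefore a connected component of the whole set. It follows that a bounded continuous path with $\nabla\varphi_t(x(t))=o(\varepsilon(t))$ follows exactly one viscosity curve. If $\zeta$ is the corresponding map, then

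$$x=\zeta\Big(\varepsilon,\ u+\frac{\nabla\varphi_t(x)}{\varepsilon}\Big)=\zeta\Big(\varepsilon,\ u+\frac{\nabla F(s,x)}{\kappa}\Big).\tag{6}$$

By (3), this applies whenever $\nabla F(s,x(s))=O(1/s)$.

**Definition 3.** A *quasi-solution of order* $N\ge1$ is a bounded definable pair $(z(s),\bar v(s))$ that satisfies both equations (2) up to $O(s^{-N})$.

With $g=\nabla F(s,z)$, this means that the system

$$\bar v-bg=z',\qquad a\bar v+g=e\,(z-u)-\bar v'\tag{7}$$

holds up to $O(s^{-N})$. The linear map of $(g,\bar v)$ on the left has a bounded inverse, because $1+ab\ge1$. The right-hand sides are $O(1/s)$ by (F2). Hence $g$ and $\bar v$ are $O(1/s)$, and $z$ follows a viscosity curve.

**Lemma 6.** *Every viscosity curve is followed by quasi-solutions of every order. Two quasi-solutions of order $N$ that follow the same curve differ by $O(s^{1-N})$.*

*Proof.* Given a definable pair $X=(g,\bar v)=O(1/s)$, put $z=\zeta(\varepsilon,u+g/\kappa)$, so that $\nabla F(s,z)=g$. Evaluate the right-hand sides of (7) at $(z,\bar v)$, and let $\mathcal TX$ be the solution of the resulting linear system. Then $\mathcal TX$ is definable and $O(1/s)$. The pair $(z,\bar v)$ is a quasi-solution of order $N$ exactly when $X-\mathcal TX=O(s^{-N})$.

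For two pairs $X,\tilde X$, (3) and (5) give $\|z-\tilde z\|\le Cs^{1-\theta}\|g-\tilde g\|$. Applying (F2) to $z-\tilde z$ and to the difference of the second components, we get
$$\|\mathcal TX-\mathcal T\tilde X\|\le Cs^{-\theta}\|X-\tilde X\|,$$
where $C$ depends on the two pairs. Finitely many iterations of $\mathcal T$ from $X=0$ therefore reach any prescribed order. If $X$ and $\tilde X$ both have order $N$, the same inequality gives $X-\tilde X=O(s^{-N})$. Then $z-\tilde z=O(s^{1-N})$. ∎

### 2.3 Lyapunov analysis at successive scales

Let $\Psi(s,y)$ be $u$-definable and $C^1$ near $[s_0,+\infty[\,\times\bar B$. Let $(y,V)$ be a $C^1$ solution, with $y(s)\in\bar B$, of

$$y'=V-b\nabla\Psi(s,y),\qquad V'=-aV-\nabla\Psi(s,y)+p,\qquad \|p\|\le\frac Cs\big(1+\sqrt D\big),\tag{8}$$

where $D=\|V\|^2+b\|\nabla\Psi(s,y)\|^2$. Note that $\|y'\|\le C\sqrt D$.

Given a $u$-definable *level* $\ell(s)$, put $G=\Psi-\ell$ and take $Z$ from Lemma 4. Our Lyapunov function is
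$$E_\ell(s)=G(s,y(s))+\tfrac12\|V(s)-Z(s,y(s))\|^2 .$$
We write $I_T=[T,T+1]$ and $\Delta_T=\int_{I_T}D$. The weight $\chi(s)=6(s-T)(T+1-s)$ has integral $1$ on $I_T$. Integrands are evaluated along the solution.

**Lemma 7.** *For almost every large $s$,*
$$E_\ell'+cD\le\frac Cs|E_\ell|+\frac C{s^2}.\tag{9}$$
*For large $T$ and every Lipschitz field $W:I_T\times\bar B\to\mathbb R\times\mathbb R^n$,*
$$\Big|\int_{I_T}\chi\,dG[W]\Big|\le C\|W\|_{\rm Lip}\Big(\sqrt{\Delta_T}+\Delta_T+\frac1T+\frac1T\int_{I_T}|G|\Big).\tag{10}$$

*Proof.* Let $Z'$ be the derivative of $s\mapsto Z(s,y(s))$. It exists almost everywhere, and $\|Z'\|\le C(1+\sqrt D)/s$. By (8),
$$E_\ell'=\partial_sG+\langle Z,\nabla G\rangle-b\|\nabla G\|^2-a\|V\|^2+a\langle Z,V\rangle+\langle V-Z,\,p-Z'\rangle .$$
Use (4) and $|G|\le|E_\ell|+\|V\|^2+\|Z\|^2$. This gives
$$E_\ell'\le-\min\{a,1\}D+\frac Cs\big(|E_\ell|+D+\sqrt D\big)+\frac C{s^2},$$
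and (9) follows from Young's inequality.

Next put $Y=W^1-W^0Z$ along the solution. By (4),
$$|dG[W]-\langle Y,\nabla G\rangle|\le C\|W\|_{\rm Lip}|G|/T.$$
Moreover $\|Y\|\le C\|W\|_{\rm Lip}$ and $\|Y'\|\le C\|W\|_{\rm Lip}(1+\sqrt D)$. The second equation of (8) and an integration by parts give
$$\int_{I_T}\chi\langle Y,\nabla G\rangle=\int_{I_T}\langle(\chi Y)',V\rangle+\int_{I_T}\chi\langle Y,p-aV\rangle .$$
The Cauchy–Schwarz inequality now yields (10). ∎

We first locate the energy.

**Proposition 1.** *For every $\alpha>-1$ there is a $u$-definable level $\ell$ such that*
$$\int_T^{2T}D+\int_{I_T}|\Psi-\ell|=O(T^\alpha).$$

*Proof.* Call $\alpha>-1$ *attained* if $E_\ell=O(s^\alpha)$ for some $u$-definable $\ell$. In that case (9) reads $E_\ell'+cD\le Cs^{\alpha-1}$, and therefore
$$\int_T^{2T}\big(|E_\ell'|+D\big)=O(T^\alpha),\qquad\int_{I_T}|G|=O(T^\alpha).\tag{11}$$
So it suffices to show that every $\alpha>-1$ is attained.

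The functions $\Psi$ and $\nabla\Psi$ grow at most polynomially, uniformly on $\bar B$. By (8), so does $V$. Hence large exponents are attained, with $\ell=0$. We shall prove that if $\alpha$ is attained, then so is every rational
$$\alpha_1>\max\{\alpha-1,\ (\alpha-1)/2\}.$$
This forces the infimum of the attained exponents to be $-1$.

*Step 1: finitely many candidate levels.* Let $\ell$ attain $\alpha$. By (11), each large dyadic interval $[2^i,2^{i+1}]$ contains an interval $I_T$ with $\int_{I_T}(|E_\ell'|+D)\le CT^{\alpha-1}$. With $\sigma=E_\ell(T)$, it follows that
$$\int_{I_T}\big(|G-\sigma|+D\big)\le CT^{\alpha-1}.\tag{12}$$

Apply Lemma 3 to $\Phi(T,\sigma,\tau,y)=G(T+\tau,y)-\sigma$ on $K=[0,1]\times\bar B$. Suppose that $(T,\sigma,T^{-\alpha_1})\notin\mathcal B$. Then some field $W$ satisfies
$$\|W\|_{\rm Lip}\le CT^{-\alpha_1},\qquad |dG[W]-1|\le T^{-\alpha_1}|G-\sigma|.$$
Integrating against $\chi$ and using (10)–(12), we obtain
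$$1\le CT^{-\alpha_1}\big(T^{(\alpha-1)/2}+T^{\alpha-1}+T^{-1}\big).$$
This is false for large $T$. Hence $\sigma$ belongs to the section $\mathcal B_T=\{\tilde\sigma:(T,\tilde\sigma,T^{-\alpha_1})\in\mathcal B\}$.

The set $\mathcal B_T$ has measure at most $CT^{\alpha_1}$, so $\sigma$ lies within $CT^{\alpha_1}$ of one of its boundary points. For large $T$, these boundary points are the values of finitely many $u$-definable functions $\sigma_j(T)$. By (F2), the relevant $\sigma_j$ varies on $I_T$ by at most $C(T^\alpha+T^{\alpha_1})/T=O(T^{\alpha_1})$.

Put $\ell_j=\ell+\sigma_j$. By (12), there are a time $s_i\in I_T\subset[2^i,2^{i+1}]$ and an index $j_i$ such that
$$|\Psi(s_i,y(s_i))-\ell_{j_i}(s_i)|+\|V(s_i)\|^2\le Cs_i^{\alpha_1}.\tag{13}$$

*Step 2: one level works for all large times.* Among levels that differ by $O(s^{\alpha_1})$, keep only one. This preserves (13). By (F2), we can number the remaining levels so that $(\ell_{j+1}-\ell_j)/s^{\alpha_1}\to+\infty$.

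Write $E_j=E_{\ell_j}$, and let $E_j^\pm$ be its positive and negative parts. From (9) and Gronwall's lemma, for $s\le\tilde s\le4s$,
$$E_j^+(\tilde s)\le C\big(E_j^+(s)+1/s\big),\qquad E_j^-(s)\le C\big(E_j^-(\tilde s)+1/s\big).\tag{14}$$
By (13) and the first inequality, $E_{j_i}(s_{i+1})\le Cs_i^{\alpha_1}$. By (13) at time $s_{i+1}$,
$$E_{j_i}(s_{i+1})=(\ell_{j_{i+1}}-\ell_{j_i})(s_{i+1})+O(s_i^{\alpha_1}).$$
Thus $j_{i+1}\le j_i$ for large $i$, and $j_i$ is eventually a constant $j$. The two inequalities (14) then give $|E_j|\le Cs_i^{\alpha_1}$ on $[s_i,s_{i+1}]$. So $\alpha_1$ is attained. ∎

We now use the genericity of $u$ to pass from the energy to the position.

**Proposition 2.** *Let $(x,v)$ solve (2), with $x$ bounded. For every $N\ge1$ there is a quasi-solution $(z,\bar v)$ of order $N$ such that $(x,v)-(z,\bar v)=O(s^{-N})$.*

*Proof.* Suppose that
$$x-z=O(s^{-\nu}),\qquad\text{with } z\ \ u\text{-definable and }\nu\ge0\text{ rational}.\tag{15}$$
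This holds for $z=0$ and $\nu=0$. In Steps 1 and 2 we find a $u$-definable curve within $O(s^{-\nu-\theta/4})$ of $x$.

*Step 1: magnification.* Keep $z$ fixed and solve (7) iteratively. Start from $\bar v=0$, and at each step insert the previous $\bar v$ in the right-hand side. By (F2), each step reduces the residual by a factor $O(1/s)$. We obtain $u$-definable functions $g,\bar v=O(1/s)$ with
$$z'=\bar v-bg,\qquad \bar v'=-a\bar v-g+e\,(z-u)+O(s^{-\nu-1}).\tag{16}$$
Put $\rho=s^{-\nu}$ and
$$y=\frac{x-z}\rho,\qquad V=\frac{v-\bar v}\rho+\frac\nu s\,y,\qquad \Psi(s,y)=\frac{F(s,z+\rho y)-\rho\langle g,y\rangle}{\rho^2}.$$
Then $y$ is bounded and $\nabla\Psi=(\nabla F-g)/\rho$. Subtracting (16) from (2) gives the two equations of (8), with $\|p\|\le C(1+\|V\|+\|y'\|)/s$. So (8) holds. Take $\ell$ from Proposition 1 with $\alpha=\theta/2-1$, and put $G=\Psi-\ell$.

*Step 2: differentiation with respect to the anchor.* The functions $z,g,\ell$ are the values at $w=u$ of 0-definable functions of $(w,s)$. Replacing $u$ by $w$ in $F$ as well, we obtain a 0-definable function $G(w;s,y)$. By Lemma 2(ii), it is $C^1$ near $\{u\}\times I_T\times\bar B$ for large $T$.

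Let $\partial_i$ denote $\partial/\partial w_i$ at $w=u$. The same lemma gives $\partial_iz=O(1)$ and $\partial_ig=O(1/s)$. A direct computation yields
$$\rho\,\partial_iG=\langle\nabla G,\partial_iz\rangle-\kappa y_i-\langle\partial_ig,y\rangle+\psi_i(s),\tag{17}$$
where
$$\psi_i=\rho^{-1}\big(\langle g,\partial_iz\rangle-\kappa(z_i-u_i)\big)-\rho\,\partial_i\ell$$
is $u$-definable and does not depend on $y$.

Define the matrix $M(s)$ by $(My)_i=\kappa y_i+\langle\partial_ig,y\rangle$. Since $s\kappa\to+\infty$, we have $\|M\|\le2\kappa$ and $\|M^{-1}\|\le2/\kappa$. Put $\hat y=M^{-1}\psi$. This is a $u$-definable curve.

Apply Lemma 3 to $G(w;T+\tau,y)$ on $K=[0,1]\times\bar B$, with $\sigma=w_i$, and then apply Lemma 2(i). For every large $T$, we get a field $W$ on $I_T\times\bar B$ with
$$\|W\|_{\rm Lip}\le C,\qquad|\partial_iG+dG[W]|\le C|G|.$$
The field $\widetilde W=\rho W+(0,\partial_iz)$ also has bounded Lipschitz norm. By (17) and $\rho\le1$,
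$$\big|dG[\widetilde W]-\big(M(y-\hat y)\big)_i\big|\le C|G|.$$
Therefore (10) and Proposition 1 give
$$\Big\|\int_{I_T}\chi\,M(y-\hat y)\Big\|\le C\big(\sqrt{\Delta_T}+T^\alpha\big).$$
Put $d_T=y(T)-\hat y(T)$. On $I_T$, (F2) and $\|y'\|\le C\sqrt D$ give
$$\|M(y-\hat y)-M(T)d_T\|\le C\kappa(T)\Big(\sqrt{\Delta_T}+\frac{1+\|d_T\|}T\Big).$$
Combining these two estimates with $\kappa\ge cs^{\theta-1}$, we obtain
$$\|y(T)-\hat y(T)\|\le CT^{1-\theta}\big(\sqrt{\Delta_T}+T^\alpha\big).\tag{18}$$

Now let $s$ be large and $L=\lceil s^{1-\theta}\rceil$, so that $Ls^\alpha\le2s^{-\theta/2}$. One of the times $T=s,s+1,\dots,s+L-1$ satisfies $\Delta_T\le Cs^\alpha/L$. For this $T$, (18) gives $\|y(T)-\hat y(T)\|\le Cs^{-\theta/4}$. In particular the definable curve $\hat y$ is bounded, so $\|\hat y(T)-\hat y(s)\|\le CL/s$. Also $\|y(T)-y(s)\|\le C\sqrt{Ls^\alpha}$. Hence $y-\hat y=O(s^{-\theta/4})$, that is,
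$$x-(z+\rho\hat y)=O\big(s^{-\nu-\theta/4}\big).$$
By induction, (15) holds with arbitrarily large $\nu$.

*Step 3: conclusion.* Take $\nu\ge N+m$, and $g,\bar v$ as in Step 1. Estimate (10) with constant fields gives $\int_{I_T}\chi\nabla\Psi=O(1)$. This means
$$\int_{I_T}\chi\,\big(\nabla F(s,x)-g\big)=O(T^{-\nu}).$$
By (3), $\nabla F(s,x)-\nabla F(s,z)=O(s^{-N})$. So the definable function $\nabla F(s,z)-g$ has weighted averages $O(T^{-N})$. By (F2), it is itself $O(s^{-N})$. With (16), this shows that $(z,\bar v)$ is a quasi-solution of order $N$. Finally, $(v-\bar v)'=-a(v-\bar v)+O(s^{-N})$, which gives $v-\bar v=O(s^{-N})$. ∎

### 2.4 Main theorem and its proof

**Theorem 3.** *Assume $(\mathcal A)$, and let $u$ be generic, which is the case for almost every $u$. Each ball contains finitely many viscosity curves. Along each curve, the eigenvalues of $\nabla^2f(x_\varepsilon)+\varepsilon I$ have modulus at least $c\varepsilon$ for small $\varepsilon$. Moreover:*

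*(i) Every bounded trajectory of* (TRISH) *follows exactly one viscosity curve. It has finite length, converges to the endpoint $x_\infty$ of that curve, and satisfies*
$$\|x(t)-x_{\varepsilon(t)}\|=O(t^{r-q-1}),\qquad\|\nabla\varphi_t(x(t))\|=O(t^{-q-1}),\qquad\|\dot x(t)\|=O(t^{-1}),$$
$$\|\nabla f(x(t))\|=O(t^{-r}),\qquad|f(x(t))-f(x_\infty)|=o(t^{-r}).$$

*(ii) For each viscosity curve there is $c>0$ such that any two trajectories $x,\tilde x$ following it satisfy*
$$\|x(t)-\tilde x(t)\|=O\Big(\exp\big(-c\,t^{\min\{1-q,\ 1+q-r\}}\big)\Big).$$

*(iii) The basin of a curve of index $k$ has Hausdorff dimension at most $2n-k$.*

*(iv) The basin of a curve of index $0$ is open. It is nonempty if $t_0$ is large enough, depending on the curve.*

*In particular, outside a Lebesgue null set of initial data, every bounded trajectory follows a curve of nondegenerate local minimizers.*

*Proof.* The opening assertions were obtained in Section 2.2.3.

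*Proof of (i).* Apply Proposition 2 with $N\ge m+2$. Since $\nabla F(s,z)$ and $\bar v$ are $O(1/s)$, so are $\nabla F(s,x)$ and $v$. In the original time, this reads $\nabla\varphi_t(x)=O(t^{-q-1})$ and $\dot x=O(1/t)$.

As $r<q+1$, the trajectory follows exactly one curve. The bound on $x-x_\varepsilon$ comes from (5) and (6). The bound on $\nabla f$ comes from $\nabla f=\nabla\varphi_t-\varepsilon(x-u)$.

Next, $x'-z'=O(s^{-2})$, and the coordinates of $z$ are bounded and eventually monotone. So $x$ has finite length, and
$$|f(x(t))-f(x_\infty)|\le Ct^{-r}\int_t^{\infty}\|\dot x\|=o(t^{-r}).$$

We also note that $\nabla F=O(1/s)$ on the whole segment $[x(s),z(s)]$. Hence $z$ follows the same curve as $x$. By Lemma 6, $(x,v)$ is therefore within $O(s^{1-N})$ of *every* quasi-solution of order $N$ that follows this curve. In particular, two trajectories following the same curve differ by $O(s^{-N})$ for every $N$.

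*A quadratic Lyapunov function.* Fix a curve in $B_R$, of index $k$. By (F3), there is $N_0\ge m+1$ such that, for large $s$,
$$\|\nabla^2F(s,x)-\nabla^2F(s,\tilde x)\|\le1/s\qquad\text{if }x,\tilde x\in B_{R+1}\text{ and }\|x-\tilde x\|\le s^{-N_0}.$$
Put $N_1=2N_0+2$. Fix a quasi-solution $(z,\bar v)$ of order $N\ge N_1+m+2$ that follows the curve. We call $\{\|x-z(s)\|\le s^{-N_0}\}$ the *tube*. Every trajectory that follows the curve eventually stays in the tube. The converse also holds, because the sections of the tube are connected and $\nabla F=O(1/s)$ on them.

Choose a definable orthogonal matrix $P(s)$ such that $P^T\nabla^2F(s,z)P=A=\operatorname{diag}(\mu_i)$. By (3), (5) and (F2),
$$cs^{\theta-1}\le|\mu_i|\le Cs^m,\qquad|\mu_i'|\le C|\mu_i|/s,$$
and exactly $k$ of the $\mu_i$ are negative. The matrix $\Omega=(P')^TP$ and its derivative are $O(1/s)$.

Let $(x,v)$ and $(\tilde x,\tilde v)$ solve (2) in the tube. Put
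$$X=(x-\tilde x,\,v-\tilde v),\qquad\xi=P^T(x-\tilde x),\qquad\eta=P^T(v-\tilde v)+\Omega\xi .$$
Then
$$\xi'=\eta-bA\xi+r_1,\qquad\eta'=-a\eta-A\xi+r_2,$$
$$\|r_1\|\le\frac bs\|\xi\|,\qquad\|r_2\|\le\frac Cs\big(\|\xi\|+\|\eta\|+b\|A\xi\|\big).$$
Let $J=\operatorname{diag}\big(\mu_i/(1+|\mu_i|)\big)$ and $0<\lambda\le1/2$. Define
$$Q=\tfrac12\langle A\xi,\xi\rangle+\tfrac12\|\eta\|^2+\lambda\langle J\xi,\eta\rangle,$$
$$\mathcal N=\sum_i|\mu_i|\xi_i^2+\|\eta\|^2,\qquad\mathcal D=\langle JA\xi,\xi\rangle+\|\eta\|^2+b\|A\xi\|^2 .$$
We have $\|J\|\le1$ and $\|J\xi\|^2\le\langle JA\xi,\xi\rangle\le\sum_i|\mu_i|\xi_i^2$. The diagonal entries of $J$ have modulus at least $cs^{\theta-1}$. Consequently
$$|Q|\le\mathcal N,\qquad\mathcal D\ge cs^{\theta-1}\mathcal N,\qquad\frac{\|\xi\|}s\le Cs^{-\theta}\sqrt{\mathcal D},\qquad\frac cs\|X\|^2\le\mathcal N\le Cs^m\|X\|^2.\tag{19}$$
By (19), the terms of $Q'$ that contain $A'$, $J'$, $r_1$ or $r_2$ are $O(s^{-\theta}\mathcal D)$. The remaining terms are
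$$-b\|A\xi\|^2-a\|\eta\|^2-\lambda\langle JA\xi,\xi\rangle+\lambda\big(\langle J\eta,\eta\rangle-b\langle JA\xi,\eta\rangle-a\langle J\xi,\eta\rangle\big).$$
The last parenthesis is at most $C\|\eta\|^2+\frac b2\|A\xi\|^2+\frac12\langle JA\xi,\xi\rangle$. So, if $\lambda$ is small enough,
$$Q'\le-cs^{\theta-1}\mathcal N\qquad\text{for }s\ge s_1,\tag{20}$$
where $c$ and $s_1$ do not depend on the two solutions.

If $(\tilde x,\tilde v)$ is replaced by $(z,\bar v)$, then $r_1$ and $r_2$ contain additional terms $O(s^{-N})$. These contribute at most $Cs^{m/2-N}\sqrt{\mathcal N}$ to $Q'$. By Young's inequality, we have in that case
$$Q'\le-cs^{\theta-1}\mathcal N+Cs^{-N_1-1}.\tag{21}$$

*Proof of (ii).* For two trajectories following the curve, $X$ decays faster than any power of $s$, so $Q\to0$. By (20), $Q$ is nonincreasing from any time $T\ge s_1$ after which both stay in the tube. Hence
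$$Q(s)\ge0\qquad\text{for }s\ge T.\tag{22}$$
Since $Q\le\mathcal N$, (20) gives $Q\le C\exp(-cs^\theta)$. Moreover (19), (20) and (22) give $\int_s^{s+1}\|X\|^2\le Cs^2Q(s)$. As $\|X'\|\le Cs^m\|X\|$, we conclude that
$$\|X(s)\|^2\le Cs^m\int_s^{s+1}\|X\|^2\le Cs^{m+2}\exp(-cs^\theta).$$
This proves (ii), because $s^\theta=t^{\min\{1-q,\,1+q-r\}}$.

*Proof of (iii).* For an integer $T\ge s_1$, let $\mathcal S_T\subset\mathbb R^{2n}$ be the set of states at time $s=T$ of the trajectories that stay in the tube for $s\ge T$. At time $T$, $Q$ is a quadratic form in $X$. It is negative definite on the $k$-dimensional subspace
$$\mathcal L=\{\eta=0,\ \ \xi_i=0\text{ whenever }\mu_i>0\}.$$
The closed cone $\{Q\ge0\}$ thus meets $\mathcal L$ only at $0$. On this cone, $\|X\|\le C\|\operatorname{proj}_{\mathcal L^\perp}X\|$. By (22), the difference of any two points of $\mathcal S_T$ lies in the cone. So $\mathcal S_T$ is a Lipschitz graph over a subset of $\mathcal L^\perp$.

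The right-hand side of (1) is $C^1$. Hence the map from $(x(t_0),\dot x(t_0))$ to the state at time $T$ is a $C^1$ diffeomorphism between open sets. The basin is the countable union of the preimages of the sets $\mathcal S_T$, which proves (iii).

*Proof of (iv).* If $k=0$, then $Q\ge\mathcal N/4$. Compute $Q$ relative to $(z,\bar v)$, and consider the nonempty open sets $\mathcal O_s=\{(x,v):Q<s^{-N_1}\}$. By (19), their closures lie in the tube for large $s$. When $Q=s^{-N_1}$ and $s$ is large, (21) gives
$$Q'\le(C-cs^\theta)\,s^{-N_1-1}<\big(s^{-N_1}\big)'.$$
So a solution that belongs to $\mathcal O_s$ at one large time does so at all later times. It is then global and follows the curve.

Conversely, a trajectory that follows the curve has $Q=O(s^{m+2-2N})=o(s^{-N_1})$, so it enters these sets. The basin is thus a union of preimages of open sets. It is nonempty when $t_0$ is large.

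Finally, there are countably many viscosity curves, so the last assertion follows from (i) and (iii). ∎

## 3 Particular cases

By Theorem 3, for almost all initial data the limit of a bounded trajectory is the endpoint of a curve of index $0$. We now describe these endpoints.

### 3.1 Manifolds of minimizers

**Corollary 1.** *Assume $(\mathcal A)$ and let $u$ be generic. Outside a null set of initial data, the limit $x_\infty$ of a bounded trajectory has the following properties.*

*(i) $\nabla f(x_\infty)=0$ and $\nabla^2f(x_\infty)\succeq0$.*

*(ii) Suppose that, near $x_\infty$, $f$ is $C^\infty$ and its critical set is a smooth manifold $\mathcal M$ with tangent space $\ker\nabla^2f(x_\infty)$ at $x_\infty$. Then $x_\infty$ is a local minimizer of $f$, and a strict local minimizer of $\|\cdot-u\|$ on $\mathcal M$.*

*Proof.* We may assume that $x_\infty=\lim x_\varepsilon$, with $\nabla^2f(x_\varepsilon)+\varepsilon I\succeq c\varepsilon I$. Letting $\varepsilon\to0$ gives (i).

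For (ii), take smooth local coordinates $(\xi,\eta)$ in which $\mathcal M=\{\eta=0\}$. Then $f=f(x_\infty)+\langle H(\xi,\eta)\eta,\eta\rangle$, with $H$ smooth and positive definite. So $x_\infty$ is a local minimizer.

At $x_\varepsilon$ we have $\nabla f=O(\varepsilon)$, hence $\eta=O(\varepsilon)$. Therefore $\partial_\xi f$ and $\partial_\xi^2f$ are $O(\varepsilon^2)$ there. Put $\psi=\frac12\|\cdot-u\|^2$. Since $x_\varepsilon$ is critical for $f+\varepsilon\psi$, the Hessian of this function at $x_\varepsilon$ is at least $c\varepsilon I$ in the new coordinates too. Divide the first and second $\xi$-derivatives of $f+\varepsilon\psi$ by $\varepsilon$, and let $\varepsilon\to0$. We get $\partial_\xi\psi(x_\infty)=0$ and $\partial^2_\xi\psi(x_\infty)\succeq cI$. ∎

### 3.2 Overparametrized matrix factorization

Let $A$ be a symmetric positive semidefinite $d\times d$ matrix, and let $p>\operatorname{rank}A$. With the Frobenius norm, consider
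$$f(X)=\tfrac14\|XX^T-A\|^2,\qquad X\in\mathbb R^{d\times p},\qquad S=\operatorname{argmin}f=\{X:XX^T=A\}.$$
If $A$ is singular, $f$ grows only quartically in some directions normal to $S$, so Corollary 1(ii) does not apply. The conclusion of the convex theory nevertheless holds almost surely.

**Corollary 2.** *Let the parameters satisfy $(\mathcal A)$, and let $t_0\ge t_*$, with $t_*$ as in Proposition 3. For almost every anchor $U$ and almost all initial data, the solution of* (TRISH) *converges to a point of $S$ at minimal distance from $U$.*

*Proof.* The polynomial $f$ is coercive, so all solutions are global and bounded. We may assume that the limit $X$ is the endpoint of a curve $X_\varepsilon$ of index $0$.

We first show that $X\in S$. Put $Y=XX^T-A$, so that $YX=\nabla f(X)=0$. Then $XX^TX=AX$, whence $\operatorname{rank}X\le\operatorname{rank}A<p$. Choose a unit vector $\eta\in\ker X$. If $Y\ne0$, let $\xi$ be a unit eigenvector of $Y$ with nonzero eigenvalue. Then $X^T\xi=0$, so this eigenvalue equals $-\langle A\xi,\xi\rangle<0$. The function
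$$\tau\mapsto f(X+\tau\xi\eta^T)=\tfrac14\|Y+\tau^2\xi\xi^T\|^2$$
has a negative second derivative at $0$. This contradicts $\nabla^2f(X)\succeq0$. Hence $X\in S$. Since $\operatorname{rank}A<p$, we also have $S=\{X\Theta:\Theta\in SO(p)\}$.

Because $f(X_\varepsilon\Theta)=f(X_\varepsilon)$, the identity is a local maximizer on $SO(p)$ of $\Theta\mapsto\operatorname{tr}(M\Theta)$, where $M=U^TX_\varepsilon$. The optimality conditions say that $M$ is symmetric and that $\operatorname{tr}(MK^2)\le0$ for every skew-symmetric $K$.

By the real normal form of rotations, each $\Theta\in SO(p)$ satisfies $\frac12(\Theta+\Theta^T)-I=K^2$ for some skew-symmetric $K$. Thus $\operatorname{tr}(M\Theta)\le\operatorname{tr}M$, which means $\|X_\varepsilon-U\|\le\|X_\varepsilon\Theta-U\|$. Letting $\varepsilon\to0$ concludes the proof. ∎

## 4 Illustrations

**Example 1 (some anchors must be excluded).** Take $f(x)=(\|x\|^2-1)^2$ on $\mathbb R^2$ and $u=0$. For small $\varepsilon$, the regularized function has a circle of minimizers. There is a continuum of viscosity curves in a bounded set, and these curves are degenerate.

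**Example 2 (the selected minimizer need not be locally nearest).** Take $f(x)=x_1^2x_2^2+x_2^6$. Every critical point is a global minimizer, and $\operatorname{argmin}f$ is the line $\{x_2=0\}$. A generic anchor satisfies $u_1u_2\neq0$. With $\varepsilon=\tau^5$ and $x=(\tau^3X_1,\tau X_2)$, the equation of the viscosity curves becomes
$$2X_1X_2^2+\tau^3X_1=u_1,\qquad 6X_2^5+\tau X_2+2\tau^2X_1^2X_2=u_2 .$$
At $\tau=0$ it has a nondegenerate solution, with $X_2\ne0$. The implicit function theorem gives a viscosity curve that ends at the origin.

Along this curve, the diagonal entries of $\nabla^2f+\varepsilon I$ are equivalent to $2\tau^2X_2^2$ and $30\tau^4X_2^4$. The off-diagonal entry is $O(\tau^4)$. So the index is $0$. By Theorem 3(iv), for large $t_0$ a nonempty open set of initial data leads to the origin, whereas the projection of $u$ onto $\operatorname{argmin}f$ is $(u_1,0)$.

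Thus the nondegeneracy assumption in Corollary 1(ii) cannot be dropped. In general, the selected points are determined by the viscosity curves, and cannot be read from $\operatorname{argmin}f$ and $u$ alone.

## 5 Existence of bounded trajectories

**Proposition 3.** *Assume $(\mathcal A)$ and let $u$ be arbitrary. The Cauchy problem for* (TRISH) *has a unique maximal solution. There is $t_*$, depending only on $\beta,\delta,q,r$, such that this solution is global and bounded whenever $f$ is coercive and $t_0\ge t_*$.*

*Proof.* The Cauchy–Lipschitz theorem applies to (1). Choose $t_*$ such that $\omega>0$ and $2\gamma\omega+\dot\omega\ge\beta^2|\dot\varepsilon|$ on $[t_*,+\infty[$. The function $\mathcal W=\varphi_t(x)+\|\mathsf v\|^2/(2\omega)$ satisfies
$$\dot{\mathcal W}=-\beta\|\nabla\varphi_t(x)\|^2-\frac{|\dot\varepsilon|}2\Big\|x-u+\frac\beta\omega\mathsf v\Big\|^2-\frac{2\gamma\omega+\dot\omega-\beta^2|\dot\varepsilon|}{2\omega^2}\|\mathsf v\|^2\le0 .$$
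By coercivity, $x$ and $\mathsf v$ are bounded, so the solution is global. ∎

## 6 Conclusion, perspective

Under $(\mathcal A)$ and for a generic anchor, the bounded trajectories of (TRISH) are organized like those of the gradient flow of a Morse function, with viscosity curves in place of critical points. This holds however degenerate $f$ may be. Proposition 2 also shows that each bounded trajectory agrees, to any polynomial order, with a curve whose coordinates are eventually monotone.

Three questions remain outside our method.

- On the line $r=q+1$, the gain $\theta/4$ in Proposition 2 vanishes. The Nesterov scaling $(q,r)=(1,2)$ is not covered either.
- Lemma 1 uses polynomial boundedness. Every real analytic objective is covered, but functions with flat points such as $e^{-1/x^2}$ are not.
- An extension to algorithms would need a discrete form of (9) that remains valid as the viscous damping vanishes.
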